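\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Assouad embedding in bounded dimension\\ via smooth activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that Assouad's embedding theorem holds with optimal distortion and bounded dimension at the same time. For every $K$-doubling metric space $(X,d)$ and every $0<\eps\le 1/2$, the snowflake $(X,d^{1-\eps})$ embeds into $\RR^N$ with distortion $O_K(\eps^{-1/2})$, where $N\le K^{O(1)}$ does not depend on $\eps$. Tao proved such a result for the Heisenberg group, and Ryoo for Carnot groups. We also embed every $n$-point $K$-doubling space into $\RR^N$ with the optimal distortion $O_K(\sqrt{\log n})$. The embeddings are multiscale sums of bumps made from a smooth activation function. The main step is to construct a space of functions of bounded dimension that plays the role of the affine functions in a Taylor formula for all of these bumps.
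\end{abstract}

\section{Introduction}

Representing a metric space by a few Euclidean coordinates is a basic problem in analysis and in the design of algorithms. A necessary condition for a bi-Lipschitz representation is that the space be \emph{$K$-doubling} for some $K$, meaning that each ball is covered by $K$ balls of half the radius. This condition is not sufficient. Assouad \cite{Assouad} proved that it becomes sufficient once the metric $d$ is replaced by its \emph{snowflake} $d^{1-\eps}$. His construction gives distortion $O_K(\eps^{-1/2})$, and this order cannot be improved even when the target is a Hilbert space \cite{LMN,NN}. However, the number of coordinates that it uses tends to infinity as $\eps\to0$.

Naor and Neiman \cite{NN} showed that the dimension can be kept bounded at the price of a larger distortion. For $0<\gamma\le1$, they obtained dimension $O(\gamma^{-1}\log K)$ and distortion $O((\eps^{-1}\log K)^{1+\gamma})$; see \cite{DS} for a deterministic construction in bounded dimension. Their work raised the question of whether bounded dimension is compatible with distortion of order $\eps^{-1/2}$, with the Heisenberg group as the test case. Tao \cite{Tao} settled that case by a Nash--Moser iteration, and Ryoo \cite{Ryoo} extended the result to all Carnot groups. To our knowledge, the question has remained open for general doubling spaces.

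The same gap appears for finite spaces. Gupta, Krauthgamer and Lee \cite{GKL} embedded every $n$-point $K$-doubling space into a Hilbert space with the optimal distortion $O_K(\sqrt{\log n})$. Abraham, Bartal and Neiman \cite{ABN} reached dimension $O(\gamma^{-1}\log K)$ with distortion $O(\log^{1+\gamma}n)$. For fixed $K$, Chan, Gupta and Talwar \cite{CGT} obtained distortion $O(T^{-1/2}\log n)$ in dimension $T$, for $T$ between the orders $\log\log n$ and $\log n$. These results give the optimal distortion only in dimension of order $\log n$. A general dimension reduction theorem for doubling subsets of Hilbert space was asked for by Lang and Plaut \cite{LP}, but a counterexample was recently announced in \cite{OpenAI}.

The obstacle is the lack of a calculus. To obtain a square root, one wants the contribution of each scale to be nearly orthogonal to the sum of all coarser contributions. In bounded dimension, this calls for the coarser sum to have something like a tangent space. On a Carnot group, the tangent space comes from derivatives. On a general doubling space, the available bumps are cones such as $(r-d(\cdot,z))_+$, and they satisfy only first-order estimates.

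A related issue appears in the work of Hur, Lim and Lim \cite{HLL} on wavelet-based neural networks, which builds on \cite{DH,SCC}. They point out that kernels made from the ReLU function $t_+$ do not have the second-order regularity used in the frame theory of \cite{DH}. They recover it by generating the averaging kernels at every scale from a twice-differentiable activation, and they treat a non-smooth activation by comparison with a nearby smooth one. We also use a smooth activation, but on spaces without a linear structure. There the arguments of the activation, which in \cite{HLL} are affine functions, have to be constructed as well. This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every integer $K\ge2$ there exist $N\le K^C$ and $D\le\exp(K^C)$ such that, for every $K$-doubling metric space $(X,d)$ and every $0<\eps\le1/2$, some map $F:X\to\RR^N$ satisfies
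\begin{equation}\label{eq:main}
d(x,y)^{1-\eps}\le\|F(x)-F(y)\|\le\frac{D}{\sqrt\eps}\,d(x,y)^{1-\eps},\qquad x,y\in X.
\end{equation}
\end{theorem}

On a finite space, the map $F$ is a direct sum of boundedly many maps of the form
\begin{equation}\label{eq:Psi}
\Psi(x)=\sum_{k\ge0}\sum_{z\in Z_k}c_k\,r_k\,\theta_{k,z}(x)\,e_{k,z},
\end{equation}
where $\theta_{k,z}$ is a bump supported in the ball $B(z,r_k)$ and $e_{k,z}$ is a unit vector. We arrange that every bump agrees to second order, near every point, with an element of one space $W$ of bounded dimension. The partial sums of \eqref{eq:Psi} then have tangent spaces, and we choose each $e_{k,z}$ normal to the tangent space at $z$. The same construction gives distortion $O_K(\sqrt{\log n})$ in dimension $K^{O(1)}$ for $n$-point spaces (Corollary~\ref{cor:finite}), and a sharp result for general moduli (Corollary~\ref{cor:modulus}). Our bounds are optimal in $\eps$ and in $n$. Their dependence on $K$ is worse than in \cite{ABN,NN}.

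The proofs are self-contained, but several ingredients have a history. Sums of bumps over colored nets are due to Assouad. Perturbation in normal directions goes back to Nash \cite{Nash}, and its use for this problem is due to Tao. Bounding the dimension of a space of Lipschitz functions by counting on a net is familiar from the differentiation theory of Cheeger and Keith \cite{Cheeger,Keith}, which needs hypotheses beyond doubling.

Section~\ref{sec:pre} fixes the notation and records two elementary lemmas. Section~\ref{sec:embedding} constructs the bumps and the embedding, and proves Theorem~\ref{thm:main}. Section~\ref{sec:general} treats finite spaces and general moduli. Section~\ref{sec:conclusion} lists what remains open, and the appendix compares our construction with earlier ones.

\section{Preliminary}\label{sec:pre}

\subsection{Doubling spaces}

Balls $B(x,r)$ are closed, $\|\cdot\|$ is the Euclidean norm, and $K\ge2$ is an integer. The letter $C$ denotes absolute constants, which may change from line to line. For a real- or vector-valued function $f$, we write $\Lip(f;U)$ for its Lipschitz constant on $U$.

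A set is \emph{$t$-separated} if its distinct points are at distance greater than $t$. Every point of a set lies within distance $t$ of any maximal $t$-separated subset. Iterating the doubling condition shows that, in a $K$-doubling space,
\begin{equation}\label{eq:packing}
\#Y\le K^{2+\log_2A}\quad\text{if $Y\subset B(x,At)$ is $t$-separated and $A\ge1$.}
\end{equation}
It also shows that every subset of a $K$-doubling space is $K^2$-doubling. The following standard lemma therefore allows us to work with finite spaces.

\begin{lemma}\label{lem:compact}
Let $\alpha,\beta:X\times X\to[0,\infty)$. Suppose that every finite subset of $X$ admits a map $F$ into $\RR^N$ with $\alpha(x,y)\le\|F(x)-F(y)\|\le\beta(x,y)$ for all $x\ne y$. Then $X$ admits such a map.
\end{lemma}

\begin{proof}
Fix $o\in X$. The maps $F:X\to\RR^N$ with $F(o)=0$ and $\|F(x)\|\le\beta(x,o)$ form a compact set in the product topology. The required inequalities define closed subsets of it, and these have the finite intersection property.
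\end{proof}

\subsection{Smooth activation functions}

We fix a smooth version of the ReLU function, namely $\sigma\in C^\infty(\RR)$ with
\[
\sigma=0\ \text{ on }(-\infty,0],\qquad 0\le\sigma'\le1,\qquad \sigma'=1\ \text{ on }[1,\infty).
\]
Then $t-1\le\sigma(t)\le t_+$ and $\sigma\ge0$. The derivative $\sigma'$ is a smooth step function. Smoothness is used only through the following chain rule.

\begin{lemma}\label{lem:chain}
Let $U\subset X$, and let $f=(f_1,\dots,f_q):U\to\RR^q$ satisfy $\Lip(f_i;U)\le\ell$ for all $i$. Let $\Phi\in C^2(\RR^q)$ satisfy $\sum_i|\partial_i\Phi|\le A$ and $\sum_{i,j}|\partial_i\partial_j\Phi|\le A^2$ everywhere. Then $\Lip(\Phi\circ f;U)\le A\ell$, and
\[
\Lip\big(\Phi\circ f-\nabla\Phi(f(x))\cdot f\,;\,U\cap B(x,s)\big)\le A^2\ell^2s,\qquad x\in U,\ s>0.
\]
\end{lemma}

\begin{proof}
The first bound is the mean value theorem. The image of $U\cap B(x,s)$ under $f$ lies in the cube with center $f(x)$ and half-side $\ell s$. On this cube, $\nabla\Phi-\nabla\Phi(f(x))$ has $\ell^1$-norm at most $A^2\ell s$. A second use of the mean value theorem gives the second bound.
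\end{proof}

\section{Multiscale embedding with smooth bumps}\label{sec:embedding}

Except in the proof of Theorem~\ref{thm:main}, the space $X$ in this section is finite and $K$-doubling. We set
\[
\tau=10^{-3},\qquad Q=K^{12},\qquad m=Q^2+1.
\]
The bumps are attached to families of balls that are sparse both in position and in scale.

\begin{definition}
Let $0<\delta<1$. A \emph{$\delta$-system} consists of radii $r_k=r_0\delta^k$ and $20r_k$-separated sets $Z_k\subset X$, for $k\ge0$, such that only finitely many $Z_k$ are nonempty. Its \emph{balls of level $k$} are the balls $B(z,r_k)$ with $z\in Z_k$. Each ball is regarded as carrying its label $(k,z)$.
\end{definition}

\subsection{Main results}

We first state the existence of bumps that satisfy a Taylor formula. We then choose the vectors in \eqref{eq:Psi}, and finally combine several systems.

\begin{prop}\label{prop:bumps}
There is a number $L$, depending only on $K$ and satisfying $6\le L\le\exp(K^C)$, with the following property. For every $\delta$-system with $\delta\le L^{-2}$, there exist a linear space $W$ of real functions on $X$, with $1\in W$ and $\dim W\le m$, and functions $\theta_{k,z}:X\to[0,1]$, for $k\ge0$ and $z\in Z_k$, such that:
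\begin{enumerate}
\item[\rm(B1)] $\theta_{k,z}=1$ on $B(z,\tau r_k)$, and $\theta_{k,z}=0$ outside $B(z,r_k)$;
\item[\rm(B2)] $\Lip(\theta_{k,z};X)\le L/r_k$;
\item[\rm(B3)] for all $x\in X$ and $s>0$, some $w\in W$ satisfies $\Lip(\theta_{k,z}-w;B(x,s))\le L^2s/r_k^2$.
\end{enumerate}
\end{prop}

The proof is given in Section~\ref{subsec:proof}. The Euclidean case explains the meaning of (B3).

\begin{example}
Let $X\subset\RR^q$, and let $\theta_{k,z}(x)=\phi((x-z)/r_k)$ for a twice continuously differentiable cutoff $\phi$. These are neurons of the kind used in \cite{HLL}. If $W$ is the space of affine functions, then {\rm(B3)} is Taylor's theorem. The point of the proposition is that a substitute for this space exists even when $X$ has no good Euclidean coordinates.
\end{example}

\begin{lemma}\label{lem:system}
Consider a $\delta$-system with $4000L^2\sqrt\delta\le1$, and numbers $c_k>0$ with $\delta^{1/2}\le c_{k+1}/c_k\le\delta^{-1/2}$. There are unit vectors $e_{k,z}\in\RR^m$ such that the map $\Psi$ in \eqref{eq:Psi} has the following properties for all $x\ne y$, where $t=d(x,y)$.
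\begin{enumerate}
\item[\rm(i)] Let $J$ be the set of $k$ such that $r_k\ge t$ and some ball of level $k$ contains $x$ or $y$. Then
\[
\|\Psi(x)-\Psi(y)\|\le2Lt\Big(\sum_{k\in J}c_k^2\Big)^{1/2}+2\sum_{k:\,r_k<t}c_kr_k.
\]
\item[\rm(ii)] If $z\in Z_k$, $d(x,z)\le\tau r_k$ and $8r_k\le t\le16r_k$, then $\|\Psi(x)-\Psi(y)\|\ge c_kr_k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi_k$ be the part of \eqref{eq:Psi} that comes from the levels $l<k$. We choose the vectors by induction on the level. Suppose that $\Psi_k$ is known, and let $z\in Z_k$. The ball $B(z,20r_k)$ meets at most one ball of each level $l<k$. Replace the bump of each such ball by the element of $W$ that (B3) gives on $B(z,20r_k)$, and drop the other terms of $\Psi_k$. We obtain a map $T:X\to\RR^m$ whose coordinates lie in $W$, and
\[
\Lip(\Psi_k-T;B(z,20r_k))\le\sum_{l<k}20L^2c_l\frac{r_k}{r_l}
\le20L^2c_k\sum_{l<k}\delta^{(k-l)/2}\le\frac{c_k}{100}.
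\]
Expand $T$ in a basis of $W$ that contains the constant function. This shows that all differences $T(x)-T(y)$ lie in a subspace of $\RR^m$ of dimension at most $m-1$. Let $e_{k,z}$ be a unit vector orthogonal to that subspace. Then
\begin{equation}\label{eq:normal}
\big|\langle e_{k,z},\Psi_k(x)-\Psi_k(y)\rangle\big|\le\frac{c_k}{100}\,d(x,y),\qquad x,y\in B(z,20r_k).
\end{equation}

\textbf{(i).} Put $\Delta_k=\Psi_k(x)-\Psi_k(y)$, and suppose that $r_k\ge t$. If $k\notin J$, then $\Delta_{k+1}=\Delta_k$. If $k\in J$, then exactly one ball $B(z,r_k)$ of level $k$ meets $\{x,y\}$, and both points lie in $B(z,2r_k)$. By (B2), we have $\Delta_{k+1}=\Delta_k+b\,e_{k,z}$ with $|b|\le Lc_kt$. Hence \eqref{eq:normal} gives
\begin{equation}\label{eq:squares}
\|\Delta_{k+1}\|^2=\|\Delta_k\|^2+2b\langle e_{k,z},\Delta_k\rangle+b^2\le\|\Delta_k\|^2+4L^2c_k^2t^2.
\end{equation}
Summing from $\Delta_0=0$ gives the first term of the bound. The balls of one level are disjoint, so $\|\Psi_{k+1}-\Psi_k\|\le c_kr_k$ at every point. Applied to the levels with $r_k<t$, this gives the second term.

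\textbf{(ii).} Here $7r_k<d(y,z)<17r_k$, so $y$ lies in no ball of level $k$. Also $\theta_{k,z}(x)=1$. Level $k$ therefore contributes exactly $c_kr_ke_{k,z}$ to $\Psi(x)-\Psi(y)$. For $l>k$ we have $c_lr_l\le\delta^{(l-k)/2}c_kr_k$. Together with \eqref{eq:normal}, this yields
\[
\langle e_{k,z},\Psi(x)-\Psi(y)\rangle\ge c_kr_k\Big(1-\frac{16}{100}-4\sqrt\delta\Big)\ge\frac{c_kr_k}{2}.\qedhere
\]
\end{proof}

All of our embeddings come from the next theorem. The number $a_j$ is the stretch required at scale $2^j$, and $E_j$ is the set of points at which it is required.

\begin{theorem}\label{thm:weighted}
There are $N\le K^C$ and $D\le\exp(K^C)$, depending only on $K$, with the following property. Let $X$ be a finite $K$-doubling space. For $j\in\ZZ$, let $E_j\subset X$ and $a_j>0$, with $2^{-1/2}\le a_{j+1}/a_j\le2^{1/2}$. Then there is a map $F:X\to\RR^N$ such that, whenever $2^j\le d(x,y)<2^{j+1}$,
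\begin{align}
\|F(x)-F(y)\|&\ge a_j\,d(x,y)\qquad\text{if $x\in E_j$ or $y\in E_j$},\label{eq:lower}\\
\|F(x)-F(y)\|&\le D\,d(x,y)\Big(a_j^2+\sum_{i\in I(x,y)}a_i^2\Big)^{1/2}.\label{eq:upper}
\end{align}
Here $I(x,y)=\{i>j:\dist(\{x,y\},E_i)\le2^{i-3}\}$.
\end{theorem}

\begin{proof}
We may replace $E_j$ by the empty set whenever no distance in $X$ lies in $[2^j,2^{j+1})$. Then only finitely many $E_j$ are nonempty. Choose a maximal $\tau2^{j-3}$-separated subset of each $E_j$. By \eqref{eq:packing}, we can color this subset greedily with $K^{17}$ colors so that every color class is $20\cdot2^{j-3}$-separated.

Let $p$ be the least integer for which $\delta=2^{-p}$ satisfies $4000L^2\sqrt\delta\le1$. Then $p\le K^C$. Fix a color and a residue class modulo $p$. Take $j_0$ in that class, larger than every $j$ with $E_j\ne\emptyset$. Put
\[
r_k=2^{j_0-pk-3},\qquad c_k=a_{j_0-pk},
\]
and let $Z_k$ be the class of the given color in $E_{j_0-pk}$. Lemma~\ref{lem:system} applies to these data and gives a map $\Psi$. Let $F$ be $32$ times the direct sum of the $pK^{17}$ maps so obtained. Its target has dimension $N=pK^{17}m\le K^C$.

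Let $2^j\le t=d(x,y)<2^{j+1}$. If $x\in E_j$, then one of the systems has a ball $B(z,r_k)$ with $r_k=2^{j-3}$ and $d(x,z)\le\tau r_k$. Part (ii) of the lemma gives $\|F(x)-F(y)\|\ge16a_j2^{j-3}\ge a_jt$. The case $y\in E_j$ is symmetric, so \eqref{eq:lower} holds.

In part (i), every $k\in J$ corresponds to an index $i=j_0-pk\in I(x,y)$. The levels with $r_k<t$ correspond to indices $i\le j+3$, and $\sum_{i\le j+3}a_i2^i\le Ca_jt$. Thus \eqref{eq:upper} holds with $D=CL(pK^{17})^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:compact}, we may assume that $X$ is finite, after replacing $K$ by $K^2$. Apply Theorem~\ref{thm:weighted} with $E_j=X$ and $a_j=2^{-j\eps}$. If $2^j\le d(x,y)<2^{j+1}$, then
\[
d(x,y)^{-\eps}\le a_j\le2\,d(x,y)^{-\eps},\qquad
\sum_{i\ge j}a_i^2=\frac{a_j^2}{1-4^{-\eps}}\le\frac{a_j^2}{\eps}.
\]
Hence \eqref{eq:lower} and \eqref{eq:upper} give \eqref{eq:main}, with $2D$ in place of $D$.
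\end{proof}

\subsection{Proof of Proposition~\ref{prop:bumps}}\label{subsec:proof}

Fix a $\delta$-system. We enlarge $W$ by one function at a time. Each new function makes progress on all balls of the system at once, and a single ball allows only a bounded amount of progress.

For each ball $B=B(z,r)$ of the system, fix a maximal $\tau r$-separated set $Y_B\subset B$ that contains $z$. By \eqref{eq:packing}, $\#Y_B\le Q$. The patches $P_y=B\cap B(y,\tau r)$, for $y\in Y_B$, cover $B$.

\begin{definition}
Let $W$ be a linear space of real functions on $X$ with $1\in W$, and let $M\ge1$. A pair $(y,y')\in Y_B\times Y_B$ is \emph{$(W,M)$-split} if some $w\in W$ satisfies
\[
\Lip(w;B)\le M,\qquad w\ge\tau r\ \text{ on }P_y,\qquad w\le0\ \text{ on }P_{y'}.
\]
The ball $B$ is \emph{$(W,M)$-resolved} if $(z,y)$ is split for every $y\in Y_B$ with $d(z,y)>3r/5$.
\end{definition}

Splitting is symmetric, since $w$ can be replaced by $\tau r-w$. A pair $(y,y)$ is never split. Split pairs and resolved balls remain so when $W$ and $M$ are enlarged.

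The split pairs define an averaging kernel on $B$. For each of them, fix a function $w_{y,y'}$ as in the definition. For $x\in B$ and $y\in Y_B$, set
\begin{equation}\label{eq:kernel}
\theta_y(x)=\prod_{y':\,(y,y')\text{ split}}\sigma'\Big(\frac{w_{y,y'}(x)}{\tau r}\Big),\qquad
S(x,y)=\frac{\theta_y(x)}{\sum_{y''\in Y_B}\theta_{y''}(x)},
\end{equation}
where an empty product equals $1$. Then $0\le\theta_y\le1$, and
\begin{equation}\label{eq:patch}
\theta_y=1\ \text{ on }P_y,\qquad \theta_y=0\ \text{ on }P_{y'}\ \text{ if $(y,y')$ is split}.
\end{equation}
In particular, the denominator in \eqref{eq:kernel} is at least $1$.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_1\ge6$ such that the following holds with $\Lambda=C_1Q^2M$. Let $f=r\theta_y$ for some $y\in Y_B$, or let $f=\sum_yb_yS(\cdot,y)$ with $|b_y|\le2r$. Then $\Lip(f;B)\le\Lambda$, and for each $x\in B$ there is $f^x\in W$ with
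\[
\Lip(f-f^x;B\cap B(x,s))\le\Lambda^2s/r\qquad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
The functions $w_{y,y'}/(\tau r)$ belong to $W$ and are $M/(\tau r)$-Lipschitz on $B$. Regard them as independent variables $t_{y,y'}$, and put
\[
\Theta_y=\prod_{y'}\sigma'(t_{y,y'}),\qquad G=\sum_y\Theta_y,\qquad H=\sum_y\frac{b_y}{r}\,\Theta_y.
\]
For each of these functions, the absolute values of the first derivatives sum to at most $CQ^2$, and those of the second derivatives sum to at most $CQ^3$. Moreover, $|H|\le2G$.

Fix a smooth function $\iota$ on $\RR$ with $\iota(t)=1/t$ for $t\ge1$. The functions $\iota$, $\iota'$, $t\iota'$ and $t\iota''$ are bounded on $[0,\infty)$. Hence both $\Phi=\Theta_y$ and $\Phi=H\,\iota(G)$ satisfy the hypothesis of Lemma~\ref{lem:chain} with $A=CQ^2$. Since $f/r$ is the composition of one of them with the functions $w_{y,y'}/(\tau r)$, that lemma gives the result.
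\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_2\ge1$ with the following property. Let $W$, $M$ and $\Lambda$ be as above, put $M'=C_2\Lambda$, and suppose that $\delta\le(M')^{-2}$. Then there is a function $g:X\to\RR$ such that, with $W'=W+\RR g$, every ball of the system either is $(W',M')$-resolved, or has a pair that is $(W',M')$-split but not $(W,M)$-split.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_2$, which is taken sufficiently large. The word ``split'' refers to $(W,M)$ unless stated otherwise.

We construct functions $g_k:X\to\RR$ and $\rho_k:X\to(0,1]$, and elements $w_k^x\in W$ for $x\in X$, such that
\begin{align}
\Lip(g_k-w_k^x;B(x,s))&\le\rho_k(x)\Big(1+\frac{s}{r_k}\Big),\qquad x\in X,\ 0<s\le r_k,\label{eq:inv1}\\
\Lip(\log\rho_k;X)&\le\frac1{2r_k}.\label{eq:inv2}
\end{align}
Thus $\rho_k$ controls the slope of $g_k$ modulo $W$. We start from $g_0=0$, $w_0^x=0$ and $\rho_0=1$.

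\medskip
\textbf{Step 1: the update at level $k$.} Write $r=r_k$. Let $B=B(z,r)$ be a ball of level $k$, and put $\rho=\rho_k(z)$. By \eqref{eq:inv2},
\begin{equation}\label{eq:rho}
\rho/2\le\rho_k(x)\le2\rho,\qquad x\in B.
\end{equation}
After adding a constant to $w_k^z$, we may assume that $w_k^z(z)=g_k(z)$. By \eqref{eq:inv1}, the function
\[
u=(g_k-w_k^z)/\rho
\]
is $2$-Lipschitz on $B$ and vanishes at $z$. Call $B$ \emph{passive} if $|u(y)-u(y')|>6\tau r$ for some pair $(y,y')$ that is not split. Otherwise call $B$ \emph{active}.

Suppose that $B$ is active, and define $\tilde u=\sum_{y\in Y_B}u(y)S(\cdot,y)$ on $B$. Lemma~\ref{lem:kernel} applies to $\tilde u$ and provides elements $\tilde u^x\in W$. Let $x\in P_{y'}$. By \eqref{eq:patch}, $S(x,y)\ne0$ only if $(y,y')$ is not split. In that case $|u(y)-u(x)|\le6\tau r+2\tau r$. Therefore
\[
|\tilde u-u|\le8\tau r\quad\text{on }B.
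\]
On $B$, put
\[
\varphi=\frac14\Big(\frac r4-d(\cdot,z)\Big),\qquad v=\tilde u-u+\varphi.
\]
Then $\Lip(v;B)\le\Lambda+3\le2\Lambda$, and
\begin{equation}\label{eq:v}
v\le r/2\ \text{ on }B,\qquad v<0\ \text{ on }B\setminus B(z,r/2),\qquad v\ge53\tau r\ \text{ on }P_z.
\end{equation}
Define
\[
h_k=\rho\,\tau r\,\sigma\Big(\frac v{\tau r}\Big),\qquad \lambda_k=\sigma'\Big(\frac v{\tau r}\Big)\qquad\text{on }B.
\]
We do this on each of the disjoint active balls of level $k$, and we set $h_k=\lambda_k=0$ elsewhere. By \eqref{eq:rho} and \eqref{eq:v},
\begin{equation}\label{eq:hsup}
0\le h_k\le r_k\,\rho_k\quad\text{on }X.
\end{equation}
Now let
\[
g_{k+1}=g_k+h_k,\qquad \rho_{k+1}=\Big(1-\frac{\lambda_k}2\Big)\rho_k.
\]
If $x$ lies in the active ball $B$, let
\[
w_{k+1}^x=(1-\lambda_k(x))\,w_k^x+\lambda_k(x)\,(w_k^z+\rho\,\tilde u^x).
\]
If $x$ lies in no active ball of level $k$, let $w_{k+1}^x=w_k^x$.

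\medskip
\textbf{Step 2: the inductive bounds.} Let $x\in X$ and $0<s\le r/4$. If $B(x,s)$ meets $B(z,r/2)$, then it is contained in $B(z,r)$. In view of \eqref{eq:v}, at least one of the following holds:
\begin{enumerate}
\item[(a)] $h_k$ and $\lambda_k$ vanish on $B(x,s)$;
\item[(b)] $B(x,s)$ is contained in an active ball $B$ of level $k$.
\end{enumerate}
In case (b), write $\lambda=\lambda_k(x)$. Lemma~\ref{lem:chain} with $\Phi=\sigma$ gives
\begin{equation}\label{eq:hlin}
\Lip(h_k-\lambda\rho v;B(x,s))\le C\Lambda^2\rho\,s/r.
\end{equation}
Since $\rho v=\rho\tilde u-g_k+w_k^z+\rho\varphi$, we have on $B$ the identity
\[
g_{k+1}-w_{k+1}^x=(1-\lambda)(g_k-w_k^x)+\lambda\rho\varphi+\lambda\rho(\tilde u-\tilde u^x)+(h_k-\lambda\rho v).
\]
We estimate the first term by \eqref{eq:inv1}, the third by Lemma~\ref{lem:kernel}, and the fourth by \eqref{eq:hlin}. For the second, we use $\Lip(\rho\varphi;B)\le\rho/4\le\rho_k(x)/2$. Since $\rho_k\le2\rho_{k+1}$, we obtain
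\begin{align*}
\Lip(g_{k+1}-w_{k+1}^x;B(x,s))
&\le(1-\lambda)\rho_k(x)+\frac\lambda2\rho_k(x)+C\Lambda^2\rho_k(x)\frac sr\\
&\le\rho_{k+1}(x)\Big(1+C\Lambda^2\delta\,\frac{s}{r_{k+1}}\Big).
\end{align*}
For large $C_2$, we have $C\Lambda^2\delta\le1$ and $r_{k+1}\le r/4$. This proves \eqref{eq:inv1} at level $k+1$ in case (b). In case (a), it follows directly from \eqref{eq:inv1} at level $k$.

In both cases, $\Lip(\lambda_k;B(x,r/4))\le C\Lambda/r$. As $0\le\lambda_k\le1$, a bound of the same form holds on all of $X$. The function $t\mapsto\log(1-t/2)$ is $1$-Lipschitz on $[0,1]$. Hence
\[
\Lip(\log\rho_{k+1};X)\le\frac1{2r}+\frac{C\Lambda}r\le\frac1{2r_{k+1}},
\]
and the induction is complete. Put $g=\sum_kh_k$, which is a finite sum.

\medskip
\textbf{Step 3: the effect of the later levels.} We claim that, for all $k$ and all $x\ne y$,
\begin{equation}\label{eq:tail}
\sum_{j\ge k}|h_j(x)-h_j(y)|\le C\Lambda\max\{\rho_k(x),\rho_k(y)\}\,d(x,y).
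\end{equation}
Let $t=d(x,y)$. If $t\le r_j/4$, apply the alternative (a), (b) at level $j$ to $B(x,t)$. From $\Lip(v;B)\le2\Lambda$, \eqref{eq:rho} and \eqref{eq:hlin}, we get the two bounds
\begin{align}
|h_j(x)-h_j(y)|&\le4\Lambda\,\rho_j(x)\,t,\label{eq:crude}\\
|h_j(x)-h_j(y)|&\le\Big(4\Lambda\,\lambda_j(x)+C\Lambda^2\frac t{r_j}\Big)\rho_j(x)\,t.\label{eq:fine}
\end{align}
Recall that $\rho_j$ is nonincreasing in $j$. We divide the indices $j\ge k$ into three groups.

If $t\le r_{j+1}$, we use \eqref{eq:fine}. Its first term telescopes:
\begin{equation}\label{eq:telescope}
\sum_{j\ge k}\lambda_j(x)\rho_j(x)=2\sum_{j\ge k}\big(\rho_j(x)-\rho_{j+1}(x)\big)\le2\rho_k(x).
\end{equation}
For its second term, we have $\Lambda^2t/r_j\le t/r_{j+1}$, and these ratios sum to at most $2$ over the group.

At most one index satisfies $r_{j+1}<t\le r_j/4$. For it we use \eqref{eq:crude}.

If $t>r_j/4$, we use \eqref{eq:hsup}. The radii $r_j$ in this group sum to at most $8t$. This proves \eqref{eq:tail}.

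\medskip
\textbf{Step 4: progress on every ball.} Let $B=B(z,r)$ have level $k$, and let $\rho$ and $u$ be as in Step 1. Consider
\[
w=\frac{g-w_k^z}{\rho}=u+\frac{h_k}\rho+\frac{g-g_{k+1}}\rho\in W'.
\]
By \eqref{eq:tail} and \eqref{eq:rho}, $\Lip(w;B)\le2+C\Lambda\le M'$. By \eqref{eq:hsup} and \eqref{eq:rho},
\[
0\le(g-g_{k+1})/\rho\le4\delta r\le\tau r\quad\text{on }B.
\]
Since $W'$ contains the constants, a pair $(y,y')$ is $(W',M')$-split as soon as $\min_{P_y}w-\max_{P_{y'}}w\ge\tau r$.

Suppose that $B$ is passive. Then $h_k=0$ on $B$, and some pair that is not $(W,M)$-split satisfies $u(y)-u(y')>6\tau r$. As $u$ is $2$-Lipschitz on $B$,
\[
\min_{P_y}w-\max_{P_{y'}}w\ge6\tau r-4\tau r-\tau r=\tau r.
\]
So this pair is $(W',M')$-split.

Suppose that $B$ is active. Let $y\in Y_B$ satisfy $d(z,y)>3r/5$, and assume that $(z,y)$ is not $(W,M)$-split. Then $|u(y)|\le6\tau r$, and $h_k=0$ on $P_y$ by \eqref{eq:v}. Hence $w\le9\tau r$ on $P_y$. On $P_z$, we have $u\ge-2\tau r$ and $h_k/\rho\ge v-\tau r\ge52\tau r$, so $w\ge50\tau r$. Thus $(z,y)$ is $(W',M')$-split. Pairs that were already split remain so, and therefore $B$ is $(W',M')$-resolved.
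\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bumps}]
Put $M_i=(C_1C_2Q^2)^i$ and $L=M_{Q^2+1}$. Then $6\le L\le\exp(K^C)$. Let $W_0$ be the space of constants. Since $\delta\le L^{-2}$, Lemma~\ref{lem:step} takes $(W_i,M_i)$ to $(W_{i+1},M_{i+1})$ for $0\le i<Q^2$. Let $W=W_{Q^2}$ and $M=M_{Q^2}$, so that $\dim W\le m$. A ball that is not $(W,M)$-resolved would have gained a split pair at each of the $Q^2$ steps. But fewer than $Q^2$ of its pairs can be split. Hence every ball is $(W,M)$-resolved.

Let $B=B(z,r)$ have level $k$. Define $\theta_{k,z}$ on $B$ as the function $\theta_z$ of \eqref{eq:kernel} for this $(W,M)$, and extend it by zero. The constant $\Lambda$ of Lemma~\ref{lem:kernel} is at most $L$.

\textbf{(B1).} By \eqref{eq:patch}, $\theta_{k,z}=1$ on $P_z=B(z,\tau r)$. A point of $B\setminus B(z,2r/3)$ lies in a patch $P_y$ with $d(z,y)>3r/5$. Since $B$ is resolved, $\theta_{k,z}$ vanishes outside $B(z,2r/3)$.

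\textbf{(B2).} For two points of $B$, this is Lemma~\ref{lem:kernel}. If $y\notin B$ and $\theta_{k,z}(x)\ne0$, then $d(x,y)>r/3$, so the difference quotient is at most $3/r$.

\textbf{(B3).} If $s>r/6$, then $w=0$ works, by (B2) and $L\ge6$. It also works if $B(x,s)$ does not meet $B(z,2r/3)$. In the remaining case $B(x,s)\subset B$, and Lemma~\ref{lem:kernel} applies.
\end{proof}

\begin{remark}
Where $\lambda_k=1$, the update replaces $u$ by $\tilde u+\varphi$, up to a constant. The term $\tilde u$ is absorbed into $W$ at finer scales, and the cone $\varphi$ has a small slope. This is why $\rho_k$ may be halved there, and the halving pays for the update through \eqref{eq:telescope}. With the ReLU function in place of $\sigma$, the function $\lambda_k$ would jump, and the proofs of \eqref{eq:inv2} and \eqref{eq:hlin} would fail.
\end{remark}

\section{Finite spaces and general moduli}\label{sec:general}

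So far we have used Theorem~\ref{thm:weighted} only with $E_j=X$ and with geometric weights. We now vary each of these choices. In this section, $N\le K^C$ and $D\le\exp(K^C)$ again depend only on $K$.

An $n$-point space can have many more than $\log n$ relevant scales. We therefore place bumps only where the number of points in a ball grows by a definite factor. Selecting scales by volume growth is an idea familiar from measured descent \cite{KLMN}.

\begin{corollary}\label{cor:finite}
Every $K$-doubling metric space $X$ with $n\ge2$ points admits a map $F:X\to\RR^N$ such that
\[
d(x,y)\le\|F(x)-F(y)\|\le D\sqrt{\log n}\;d(x,y),\qquad x,y\in X.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:weighted} with $a_j=1$ and
\[
E_j=\big\{x\in X:\#B(x,3\cdot2^j)\ge2\,\#B(x,2^{j-2})\big\}.
\]
Let $2^j\le d(x,y)<2^{j+1}$. The balls $B(x,2^{j-2})$ and $B(y,2^{j-2})$ are disjoint, and both lie in $B(x,3\cdot2^j)\cap B(y,3\cdot2^j)$. The center of a ball of least cardinality among the two belongs to $E_j$. So \eqref{eq:lower} gives the lower bound.

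If $d(x,x')\le2^{i-3}$ for some $x'\in E_i$, then
\[
\#B(x,2^{i+2})\ge\#B(x',3\cdot2^i)\ge2\,\#B(x',2^{i-2})\ge2\,\#B(x,2^{i-3}).
\]
For fixed $x$, this happens for at most $\log_2n$ indices $i$ in each residue class modulo $5$. Hence $\#I(x,y)\le10\log_2n$. Now \eqref{eq:upper} gives the upper bound, after enlarging $D$.
\end{proof}

Next we ask how little a Lipschitz map into $\RR^N$ can contract distances. For maps into a Hilbert space, the integral condition below appears in the work of Tessera \cite{Tessera}.

\begin{corollary}\label{cor:modulus}
Let $\omega:(0,\infty)\to[0,\infty)$ be nondecreasing, with
\begin{equation}\label{eq:dini}
\int_0^\infty\Big(\frac{\omega(t)}t\Big)^2\frac{dt}t\le1.
\end{equation}
Then every $K$-doubling metric space $X$ admits a map $F:X\to\RR^N$ such that
\[
\omega(d(x,y))\le\|F(x)-F(y)\|\le D\,d(x,y),\qquad x\ne y.
\]
\end{corollary}

\begin{proof}
We may assume that $\omega$ is not identically zero. By Lemma~\ref{lem:compact}, we may also assume that $X$ is finite. Put $b_j=2^{-j}\omega(2^{j+1})$. The interval $[2^{j+1},2^{j+2}]$ contributes at least $3b_j^2/32$ to the integral, so $\sum_jb_j^2\le11$. Define
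\[
a_j=\sup_{i\in\ZZ}2^{-|i-j|/2}\,b_i.
\]
These numbers satisfy the hypothesis of Theorem~\ref{thm:weighted}, and $\sum_ja_j^2\le3\sum_ib_i^2\le33$. Apply that theorem with $E_j=X$. The upper bound follows from \eqref{eq:upper}, after enlarging $D$. If $2^j\le d(x,y)<2^{j+1}$, then $a_jd(x,y)\ge2^jb_j\ge\omega(d(x,y))$, so \eqref{eq:lower} gives the lower bound.
\end{proof}

\begin{remark}
Both corollaries are sharp, even if $\RR^N$ is replaced by a Hilbert space. The Laakso graphs have bounded doubling constants and require distortion of order $\sqrt{\log n}$ \cite{Laakso,LP,GKL}. For the discrete Heisenberg group, the integral in \eqref{eq:dini} must converge at infinity \cite{LN}. As an example, a constant multiple of $t/(1+|\log t|)^\gamma$ is an admissible modulus for $1/2<\gamma\le1$, but not for $\gamma=1/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for a fixed doubling constant, the worst-case Hilbert space bounds for snowflakes, for finite spaces and for general moduli are all attained in a fixed Euclidean space. The reason is that bumps made from a smooth activation can be given a Taylor formula on any finite doubling space. Their first-order terms lie in a single space whose dimension does not depend on the number of scales.

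The dependence on $K$ is not settled here. Our dimension is polynomial in $K$, whereas volume considerations force only the order $\log K$. We do not know whether dimension $O(\log K)$ is compatible with distortion $O_K(\eps^{-1/2})$. We also do not know the best constant $D$ in bounded dimension.

\appendix
\section{Overview of related constructions}

The embeddings discussed in the introduction all add one contribution for each scale. About $1/\eps$ scales matter for a given pair of points, and the constructions differ in how they control the sum of these contributions.

Assouad's construction \cite{Assouad} sends nearby scales to orthogonal blocks of coordinates. The contributions then add in squares, but the number of blocks grows as $\eps\to0$. The constructions in \cite{NN,DS} reuse the same coordinates at all scales. Their upper bounds come from the triangle inequality, which costs at least the order $1/\eps$.

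Tao \cite{Tao} and Ryoo \cite{Ryoo} reuse the coordinates and impose exact orthogonality between horizontal derivatives of the new term and of the previous sum. This is a differential equation with a loss of derivatives, which leads to the Nash--Moser scheme.

We require only the approximate orthogonality \eqref{eq:normal}, with one constant vector for each ball. The error there is governed by the second-order behavior of $\Psi_k$, so it does not grow with the Lipschitz constant that $\Psi_k$ has accumulated. The cross term in \eqref{eq:squares} is then bounded by the same quantity as the square term, and no equation has to be solved.

\end{document}
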